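# Learning to Probe Among Many Channels: Minimax Regret of Sequential Channel Access at Bounded Probing Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—In sequential sensing, probing and accessing (*s*-SPA), a user examines channels one at a time, spends a fraction $\beta$ of the slot on each, and transmits on the first one it accepts. With unknown statistics, it must learn which of $N$ channels to probe, in which order, and when to stop. We determine how the cost of this learning grows with $N$, for independent channels with arbitrary bounded rate distributions and no recall. Suppose that an optimal strategy probes at most $\kappa$ channels per slot on average, where $2\le\kappa\le\min\{N,1/(8\beta)\}$. Then the minimax regret over $L$ slots is $\min\{L,\sqrt{\kappa(1+\beta N)L}\}$, up to factors polylogarithmic in $N$ and $L$. Apart from these factors, the number of channels matters only through $\beta N$, the time needed to scan them once. The rate is attained by a penalized interval estimation policy that knows $L$ and $\kappa$ and searches exhaustively over sensing orders. We also prove that, in general, no policy attains the rate for all $\kappa$ simultaneously.

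**Index Terms**—Opportunistic spectrum access, optimal stopping, sensing order, online learning, minimax regret.

## I. Introduction

An opportunistic radio faces uncertainty on two time scales. Within a slot, it probes channels to find one that is good now. Across slots, it learns which channels deserve to be probed. Yang *et al.* [1] formulated this double exploration problem and proposed IE-OSP, a policy that inserts upper confidence bounds into the optimal stopping recursion. Their simulations suggested that regret grows sub-linearly with the number of channels $N$, and they concluded that the method scales. They did not prove a regret bound.

For related probing problems, the worst-case regret over $L$ slots is now known to be about $\sqrt{NL}$ [8], [10], [15]. This is also the regret of an ordinary bandit, which senses one channel per slot. Such bounds leave open a question raised by [1]: does searching within a slot make a large band easier to learn?

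We show that it does, and by how much. In an ordinary bandit, two similar arms compete for one place, and the user must tell them apart. In *s*-SPA, the user can probe both at an extra cost of $\beta$. Consequently, a channel can be left out of a good strategy only if its upside is small, and a small upside can be estimated with little noise.

The contribution has three parts. Throughout, channels are independent, rates are bounded, and recall is not allowed. The *depth* of a strategy is its expected number of probes per slot.

First, we give a policy, PIE-OSP, that has regret

$$\widetilde O\Big(\sqrt{\kappa(1+\beta N)L}\Big)$$

when it is given $L$ and a bound $\kappa$ on the depth of an optimal strategy. The effective number of channels is therefore $\kappa+(\kappa\beta)N$, where $\kappa\beta$ bounds the fraction of time that the optimal strategy spends probing. If $\kappa$ and $\beta N$ are bounded, the regret is $\widetilde O(\sqrt L)$. No fading model or similarity between channels is assumed.

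Second, we prove a lower bound that matches up to logarithmic factors, for every horizon and all $2\le\kappa\le\min\{N,1/(8\beta)\}$. It separates the two explorations. Arranging the search within a slot costs $\sqrt{\kappa L}$, and finding the channels to search costs $\sqrt{\kappa\beta NL}$, each capped at $L$.

Third, we show that knowledge of $\kappa$ cannot be dispensed with. For suitable $\beta$ and $L$, every policy misses the rate by a factor of order $N^{1/8}$ at some depth.

Section II reviews related work, and Section III gives the model. Section IV proves the structural fact behind the upper bound. Section V presents and analyzes the policy. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

### A. Sequential Probing With Known Statistics

Optimal stopping was applied to multichannel access in [2], and the choice of sensing order was studied in [3]. With recall and additive probing costs, the problem becomes Pandora's box, which Weitzman solved using reservation values [4]. Without recall, finding the best order is NP-hard even for three-point distributions [5]. One approximation scheme separates a few large random variables from many small ones [6].

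We borrow reservation values and the idea of such a separation. Here they are used only in the analysis, to control the estimation error of all nearly optimal strategies at once.

### B. Online Learning of Probing Strategies

Learning a sensing order was studied in [1], [7]. Gatmiry *et al.* [8] obtained $\widetilde O(\mathrm{poly}(N)\sqrt L)$ regret for Pandora's box and for stopping in a fixed order, and proved an $\Omega(\sqrt{NL})$ lower bound for the former. Agarwal *et al.* [9] gave a general optimistic method for monotone probing problems. This line of work was continued in [11]–[13]. Liu *et al.* [10] obtained $\widetilde O(\sqrt{NL})$ for Pandora's box and for fixed-order stopping. Wang [14] then achieved $O(\sqrt L\,[1+\log(NL)]^2)$ for a fixed order, where only the thresholds are learned.

Known rates for choosing among many arms retain a power of $N$. Cascading bandits, which have a hard cap on the list length, have minimax regret $\widetilde\Theta(\sqrt{NL})$ [15]. Bandits in which each observation costs $\beta$ have regret of order $(\beta N)^{1/3}L^{2/3}+\sqrt L$, up to logarithms [16].

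In our setting the channel set, the order and the thresholds are all learned. We show that $\sqrt{NL}$ remains the worst case, and determine the smaller rate at each depth.

*Remark:* Several of our tools are standard. Variance-sensitive shifts of an empirical distribution come from [17], and were combined with optimism in [10]. Our lower bounds use Assouad's method [18] and moment matching [19]. The need to know a sparsity level has a counterpart in sparse linear bandits [20]. The new ingredients are Lemma 1, its use in Lemma 4, and the instances of Section VI.

## III. System Model and Problem Formulation

There are $N$ channels. In each slot, channel $i$ offers a normalized rate $X_i\in[0,1]$ with unknown distribution function $F_i$. Rates are independent across channels and slots, and a busy channel has rate $0$. After rescaling, this includes the Rayleigh model of [1] with the SNR capped at a maximum value.

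A probe takes a known fraction $\beta\in[0,1/2]$ of the slot. At most $K=\min\{N,\lfloor1/\beta\rfloor\}$ probes are possible, with $1/0=\infty$. After $k$ probes, a fraction $c_k=(1-k\beta)^+$ remains.

A *strategy* $\sigma$ consists of distinct channels $\phi_1,\dots,\phi_m$, with $0\le m\le K$, and thresholds $\Gamma_1,\dots,\Gamma_m\in[0,\infty]$. The user probes in this order, stops at the first $k$ with $X_{\phi_k}\ge\Gamma_k$, and earns $c_kX_{\phi_k}$. It earns $0$ if it never stops. Define

$$q_k=\prod_{h<k}\Pr[X_{\phi_h}<\Gamma_h],\qquad D(\sigma)=\sum_{k=1}^m q_k .$$

Thus $q_k$ is the probability of reaching step $k$, and $D(\sigma)$ is the depth.

Let $\Lambda_k$ be the expected reward of running $\sigma$ from step $k$. Put $V(\sigma)=\Lambda_1$, $V^*=\max_\sigma V(\sigma)$ and $\Delta(\sigma)=V^*-V(\sigma)$. In proofs we sometimes form lists longer than $K$. Their extra steps earn nothing, so their value is still at most $V^*$.

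A *policy* chooses a strategy $\sigma_j$ for slot $j$, possibly at random, using the rates of the channels it has probed before. Its regret is

$$\rho(L)=\mathbb E\sum_{j=1}^L\Delta(\sigma_j).$$

We regard the successive observations of each channel as read from an i.i.d. sequence drawn in advance.

Let $\mathcal C_\kappa$ be the class of instances that have an optimal strategy of depth at most $\kappa$. The benchmark on this class is the unrestricted optimum $V^*$. The letter $C$ denotes positive absolute constants.

**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $N$, $L$, $K$ | channels, slots, maximum probes per slot |
| $\beta$, $c_k$ | probing time, time left after $k$ probes |
| $q_k$, $\Lambda_k$ | probability of reaching step $k$, value from step $k$ |
| $D$, $\Delta$ | depth and gap of a strategy |
| $\lambda$ | penalty per probe used in planning |
| $\ell$ | $\ln(4NL^3)$ |

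## IV. Understanding Channel Selection in *s*-SPA

### A. The Value of a Strategy

Fix a strategy and numbers $v_1,\dots,v_{m+1}\ge0$. At each step $h$,

$$q_hc_h\,\mathbb E[X_{\phi_h};X_{\phi_h}\ge\Gamma_h]+q_{h+1}v_{h+1}\le q_h\,\mathbb E\max\{c_hX_{\phi_h},v_{h+1}\}.$$

Summing over $h\ge k$ gives

$$q_k\Lambda_k\le q_kv_k+\sum_{h=k}^m q_h\Big(\mathbb E\max\{c_hX_{\phi_h},v_{h+1}\}-v_h\Big).\tag{1}$$

Equality holds if $\Gamma_h=v_{h+1}/c_h$ for all $h$ and $q_{m+1}v_{m+1}=0$.

### B. Few Channels Have a Large Upside

The *upside* of channel $i$ above a level $z$ is $G_i(z)=\mathbb E(X_i-z)^+$. The next lemma finds a level with two properties. Few channels have much upside above it, and a good strategy rarely reaches a step whose value is far below it.

**Lemma 1:** Let $M\ge1$ be an integer with $M\beta\le1/2$. There exist $z_M\in[0,1]$ and a set $S_M$ of fewer than $2M$ channels such that:

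1. $G_i(z_M)\le3/M$ for every $i\notin S_M$.
2. For every strategy $\sigma$ and each of its steps $k$,

$$q_k(c_kz_M-\Lambda_k)\le\Delta(\sigma)+D(\sigma)/M.\tag{2}$$

Moreover, $S_1$ is empty.

*Proof:* Let $y_i=\min\{y\in[0,1]:G_i(y)\le3/M\}$. Let $z=z_M$ be the $2M$-th largest $y_i$, or $0$ if $N<2M$. Put $S_M=\{i:y_i>z\}$. This gives the size bound, part 1, and $S_1=\emptyset$.

Inequality (2) is trivial if $z=0$. It also holds if $k>M$, because then $q_k\le D/M$. So assume $z>0$ and $k\le M$. Then $c_k\ge1/2$, and at least $2M$ channels have $G_i(z)\ge3/M$.

Cut $\sigma$ after step $M$ to obtain $\sigma'$. Its value from step $k$ is $\Lambda'_k\le\Lambda_k$, and $\Delta(\sigma')\le\Delta(\sigma)+D(\sigma)/M$. At least $M$ channels with $G_i(z)\ge3/M$ are absent from $\sigma'$. We insert them one at a time, always at position $k$, for as long as the value $x$ from step $k$ is below $c_kz$.

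An insertion delays the rest of the list by one step. With unchanged thresholds, the delayed part has value $x^-\in[x-\beta,x]$. Give the inserted channel $i$ the threshold $x^-/c_k$, which is less than $z$. The new value from step $k$ is

$$x^-+c_kG_i(x^-/c_k)\ge x-\frac1{2M}+\frac3{2M}=x+\frac1M .$$

After at most $M$ insertions, the value from step $k$ is therefore at least $c_kz$. The earlier steps have not changed, so

$$q_k(c_kz-\Lambda'_k)\le V^*-V(\sigma').$$

This implies (2). ∎

We use the lemma at all dyadic scales. Let $\bar s$ be the largest integer with $2^{\bar s}\le\min\{N,1/(2\beta)\}$. For each channel $i$, let $M_i$ be the largest $M\in\{1,2,4,\dots,2^{\bar s}\}$ with $i\notin S_M$.

If $M_i=2^s$ with $s<\bar s$, then $i\in S_{2^{s+1}}$, so there are fewer than $2^{s+2}$ such channels. Also $N/2^{\bar s}\le2+4\beta N$. Hence

$$\sum_{i=1}^N\frac1{M_i}\le4\bar s+2+4\beta N\le6\ell(1+\beta N).\tag{3}$$

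This sum will replace $N$ in the regret bound.

### C. Challenges

Three difficulties remain. The sets $S_M$ are unknown, and scanning the band in every slot would cause linear regret. Optimism gives every channel a little fictitious upside, which accumulates when $N$ is large. Finally, a shallow optimal strategy may be nearly tied with very deep ones, which are expensive to learn.

The policy below never needs to identify $S_M$. An initial scan handles the second difficulty, and a penalty on probing handles the third.

## V. PIE-OSP Algorithm

### A. Algorithm Description

PIE-OSP stands for penalized interval estimation in the optimal stopping problem. Suppose channel $i$ has been observed $n_i$ times, with empirical distribution function $\hat F_i$. Put $\psi(x)=\arcsin\sqrt x$ and $r_i=\sqrt{\ell/n_i}$. Define an optimistic distribution on $[0,1]$ by

$$\tilde F_i(x)=\sin^2\!\Big(\big(\psi(\hat F_i(x))-r_i\big)^+\Big)\quad(0\le x<1),\qquad\tilde F_i(1)=1.\tag{4}$$

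Write $\tilde{\mathbb E}$ for expectation under these distributions. For a list $\phi_1,\dots,\phi_m$, compute

$$w_{m+1}=0,\qquad w_k=\tilde{\mathbb E}\max\{c_kX_{\phi_k},w_{k+1}\}-\lambda.\tag{5}$$

The penalty $\lambda\in[0,1]$ is used only for planning.

> **PIE-OSP($\lambda$)**
>
> 1. Set $A=550\ell^3$. Set $n_0=\lceil4A/\lambda\rceil$ if $\lambda>0$, and $n_0=1$ otherwise.
> 2. Observe every channel $n_0$ times, using $n_0\lceil N/K\rceil$ slots with infinite thresholds. Stop if the horizon is reached.
> 3. In each remaining slot:
>    - Compute (4).
>    - Among the lists of length at most $K$ that maximize $w_1$, choose a shortest one.
>    - Run it with thresholds $\Gamma_k=w_{k+1}/c_k$, and record the observed rates.

*Fig. 1. The PIE-OSP policy.*

The chosen list satisfies

$$1\ge c_k\ge w_k>w_{k+1}\ge0\qquad(1\le k\le m).\tag{6}$$

Indeed, suppose $w_k\le w_{k+1}$. The recursion is monotone in the weights $c_h$ and in the continuation values, so deleting $\phi_k$ would not decrease $w_1$. This contradicts the choice of a shortest list. The remaining inequalities follow from $w_{m+1}=0$ and $w_k\le\max\{c_k,w_{k+1}\}$. In particular, the thresholds are well defined.

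### B. Regret Analysis

**Theorem 1:** For every instance of Section III and every $\lambda\in(0,1]$, PIE-OSP($\lambda$) satisfies

$$\rho(L)\le2L\inf_\sigma\{\Delta(\sigma)+\lambda D(\sigma)\}+\frac{C\ell^5(1+\beta N)}{\lambda}.\tag{7}$$

In particular, let $\kappa\ge1$ and $\lambda=\min\{1,\sqrt{\ell^5(1+\beta N)/(\kappa L)}\}$. Then on $\mathcal C_\kappa$,

$$\rho(L)\le C\ell^{5/2}\sqrt{\kappa(1+\beta N)L}.\tag{8}$$

Without a penalty, a similar bound holds in terms of the probes actually made.

**Theorem 2:** For every instance of Section III, PIE-OSP($0$) satisfies

$$\rho(L)\le C\ell^{5/2}\sqrt{(1+\beta N)P}+C\ell^4N,$$

where $P$ is its expected total number of probes.

The proofs use three lemmas. Call a slot after the initial scan *valid* if, at its start, $|\psi(\hat F_i(x))-\psi(F_i(x))|\le r_i$ for all $i$ and $x$.

**Lemma 2:** With probability at least $1-1/L$, all slots after the scan are valid. In a valid slot,

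$$0\le F_i-\tilde F_i\le4r_i\sqrt{F_i(1-F_i)}+4r_i^2.\tag{9}$$

*Proof:* By Jensen's inequality, the binary relative entropy satisfies

$$\mathrm{kl}(a,b)\ge-2\ln\cos(\psi(a)-\psi(b))\ge(\psi(a)-\psi(b))^2 .$$

Fix a channel and a sample size $n$, and let $r=\sqrt{\ell/n}$. We may write $\hat F(x)=\hat U(F(x))$, where $\hat U$ is the empirical distribution function of $n$ uniform variables.

Suppose $\psi(\hat F(x))>\psi(F(x))+r$ and $\hat F(x)=a$. Then $\hat U(b)\ge a$ for $b=\sin^2(\psi(a)-r)$. By the Chernoff bound, this has probability at most $e^{-n\,\mathrm{kl}(a,b)}\le e^{-\ell}$. The other direction is symmetric, and $a$ takes $n+1$ values. A union bound over channels and $n\le L$ gives failure probability at most $4NL^2e^{-\ell}=1/L$.

For (9), let $a=\psi(F_i(x))$ and $b=\psi(\tilde F_i(x))$. Validity gives $0\le a-b\le2r_i$. Therefore

$$\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)\le2r_i(\sin2a+2r_i).\qquad∎$$

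Now fix a valid slot. Let $q_k,\Lambda_k,D,\Delta$ refer to the chosen strategy under the true distributions. Define

$$Y_k=\max\{c_kX_{\phi_k},w_{k+1}\},\qquad e_k=\tilde{\mathbb E}Y_k-\mathbb EY_k=w_k+\lambda-\mathbb EY_k .$$

By (9), $e_k\ge0$. The equality case of (1) gives

$$q_kw_k=q_k\Lambda_k+\sum_{h\ge k}q_h(e_h-\lambda).\tag{10}$$

**Lemma 3:** With $H_0=\inf_\sigma\{\Delta(\sigma)+\lambda D(\sigma)\}$,

$$\Delta+\lambda D\le H_0+\sum_kq_ke_k .$$

*Proof:* Apply (5) to the list of any strategy $\sigma$. Since $\tilde F_i\le F_i$, backward induction shows that the result is at least $V(\sigma)-\lambda D(\sigma)$. The chosen list thus has $w_1\ge V^*-H_0$. Now use (10) with $k=1$. ∎

The next lemma is the main step. It shows that the error on channel $i$ is discounted by its scale $M_i$.

**Lemma 4:** For every $\eta>0$ with $\eta\ge\lambda$,

$$\sum_kq_ke_k\le\frac{\Delta+\eta D}{4}+A\sum_k\frac{q_k}{n_{\phi_k}}\Big(1+\frac1{\eta M_{\phi_k}}\Big).\tag{11}$$

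*Proof:* We may assume that the list is nonempty, so $D\ge1$. Fix $M=2^s$ with $0\le s\le\bar s$, and define

$$d_k=(c_kz_M-w_k)^+,\qquad b_k=\min\{d_k,\,w_k-w_{k+1}\},$$

$$B_k=b_k+\lambda+6/M,\qquad\delta=\Delta+\lambda D+D/M .$$

*Step 1: the error at one step.* Let $\phi_k\notin S_M$ and $r=r_{\phi_k}$. Put

$$J_k=\int_0^1\Pr[Y_k\le y]\Pr[Y_k>y]\,dy .$$

By (9) and the Cauchy–Schwarz inequality,

$$e_k=\int_{w_{k+1}}^{c_k}(F_{\phi_k}-\tilde F_{\phi_k})(y/c_k)\,dy\le4r\sqrt{J_k}+4r^2 .$$

We bound $J_k$ in two ways. Its integrand vanishes below $w_{k+1}$, so

$$J_k\le\mathbb EY_k-w_{k+1}\le w_k-w_{k+1}+\lambda .$$

Alternatively, split the integral at $t=c_kz_M$. The part above $t$ is at most $c_kG_{\phi_k}(z_M)\le3/M$. The part below $t$ vanishes if $w_{k+1}\ge t$. Otherwise it is at most

$$\mathbb E(t-Y_k)^+=t-\mathbb EY_k+\mathbb E(Y_k-t)^+\le d_k+e_k+3/M .$$

Together these bounds give $J_k\le B_k+e_k$. Using $4r\sqrt{e_k}\le e_k/2+8r^2$, we obtain

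$$e_k\le8r\sqrt{B_k}+24r^2.\tag{12}$$

*Step 2: summing along the list.* By (10), $q_kw_k\ge q_k\Lambda_k-\lambda D$. Lemma 1 then gives $q_kd_k\le\delta$ at every step.

Divide the steps with $q_k>1/M$ into the $s$ blocks $\{k:2^{-h-1}<q_k\le2^{-h}\}$, for $0\le h<s$. Each block is an interval, and it contributes nothing to $\sum_kq_kb_k$ unless it contains a step with $d_k>0$. Let $k_1$ and $k_2$ be its first and last such steps. Then

$$w_{k_1}<c_{k_1}z_M\le c_{k_2}z_M+\beta(k_2-k_1),$$

and hence

$$\sum_{k\in\text{block}}b_k\le w_{k_1}-w_{k_2}+d_{k_2}\le\beta(k_2-k_1)+2d_{k_2}.$$

Every $q_k$ in the block is at most $2q_{k_2}$. It follows that

$$\sum_{k\in\text{block}}q_kb_k\le2\beta\sum_{k\in\text{block}}q_k+4\delta .$$

The steps with $q_k\le1/M$ contribute at most $w_1/M\le\delta$, by (6). Also $2\beta D\le D/M\le\delta$. Therefore $\sum_kq_kb_k\le(4s+2)\delta$, and

$$\sum_kq_kB_k\le(4s+8)\delta\le(4s+8)(\Delta+\eta D)\Big(1+\frac1{\eta M}\Big).\tag{13}$$

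*Step 3: combining the scales.* Let $\nu=\bar s+2$ and $\mu=1+1/(\eta M)$. For a step with $M_{\phi_k}=M$, inequality (12) and the arithmetic–geometric mean inequality give

$$e_k\le\frac{B_k}{16\nu^2\mu}+(256\nu^2\mu+24)r^2\le\frac{B_k}{16\nu^2\mu}+262\nu^2\mu r^2 .$$

Multiply by $q_k$ and sum. By (13), the first terms contribute at most $(\Delta+\eta D)/(4\nu)$ at each scale, and there are fewer than $\nu$ scales. Finally, $\nu\le\log_2(4N)\le\ell/\ln2$, so $262\nu^2r^2\le A/n_{\phi_k}$. This proves (11). ∎

*Proof of Theorem 1:* Take $\eta=\lambda$. After the scan, $A\sum_kq_k/n_{\phi_k}\le\lambda D/4$. Lemmas 3 and 4 show that every valid slot has

$$\Delta+\lambda D\le2H_0+\frac{2A}{\lambda}\sum_k\frac{q_k}{n_{\phi_k}M_{\phi_k}}.\tag{14}$$

Given the past, $q_k$ is the probability that the counter $n_{\phi_k}$ increases in this slot. For each channel $i$, the expected sum over slots of the terms $q_k/n_i$ with $\phi_k=i$ is therefore at most

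$$\sum_{n=1}^L\frac1n\le\ell.\tag{15}$$

The scan costs at most $n_0\lceil N/K\rceil\le n_0(1+2\beta N)$. Invalid slots cost at most $1$ in expectation. By (3), (14) and (15),

$$\rho(L)\le2LH_0+\frac{12A\ell^2(1+\beta N)}{\lambda}+n_0(1+2\beta N)+1 .$$

This proves (7). On $\mathcal C_\kappa$ we have $H_0\le\lambda\kappa$, which gives (8) if the stated $\lambda$ is less than $1$. Otherwise (8) follows from $\rho(L)\le L$. ∎

*Proof of Theorem 2:* Now $\lambda=H_0=0$. Lemmas 3 and 4, with (3) and (15), give for every $\eta>0$

$$\rho(L)\le\frac{\eta P}{3}+\frac{4A\ell}{3}\Big(N+\frac{6\ell(1+\beta N)}{\eta}\Big)+N+1 .$$

Take $\eta=\sqrt{\ell^5(1+\beta N)/P}$. ∎

## VI. Performance Limits

We use the standard inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$, and the additivity of $\mathrm{KL}$ over independent samples [18].

### A. The Minimax Lower Bound

**Theorem 3:** Let $2\le\kappa\le\min\{N,1/(8\beta)\}$ and $L\ge1$. For every policy there is an instance in $\mathcal C_\kappa$, with at most three rate values per channel, on which

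$$\rho(L)\ge C^{-1}\min\Big\{L,\sqrt{\kappa(1+\beta N)L}\Big\}.$$

The theorem follows from Lemma 5 when $\beta N<512$, and from Lemma 6 otherwise. Both lemmas assume its hypotheses.

**Lemma 5 (the cost of ordering):** Every policy has regret at least $C^{-1}\min\{L,\sqrt{\kappa L}\}$ on some instance in $\mathcal C_\kappa$. This holds even if all rates are revealed after each slot.

*Proof:* Let $n$ be the largest even integer not exceeding $\kappa$, so $n\ge\kappa/2$. Put $p=1/(4n)$ and let $0<\epsilon\le p/2$. Draw independent uniform signs $\xi_1,\dots,\xi_n$.

Channel $i\le n$ has rate $1$ with probability $p$, rate $1/12$ with probability $p+\epsilon\xi_i$, and rate $0$ otherwise. The other channels always have rate $0$. Deleting those from a list never lowers its value, so we ignore them. In particular, every instance lies in $\mathcal C_\kappa$.

Set $v_{n+1}=0$, and define

$$g_k=(c_k/12-v_{k+1})^+,\qquad v_k=v_{k+1}+p(c_k-v_{k+1})^++pg_k .$$

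By (1), every strategy satisfies

$$V(\sigma)\le v_1+\epsilon\sum_kq_kg_k\xi_{\phi_k}.\tag{16}$$

Equality holds for a list of length $n$ with thresholds $v_{k+1}/c_k$.

We use only that the weights are nonincreasing and lie in $[7/8,1]$. For $k\le n/2$,

$$v_{k+1}\ge\tfrac78(1-e^{-1/8})>\tfrac1{12}.$$

So $g_k=0$ at these steps, and the thresholds above reject the rate $1/12$. For $k\ge7n/8$, we have $v_{k+1}\le\frac{13}{12}(n-k)p\le\frac{13}{384}$, and hence $g_k\ge1/32$.

An informed user pairs channel $i$ with channel $i+n/2$. It puts the member with the larger sign at step $n/2+i$ and the other at step $i$, and uses the thresholds above. Then $q_k\ge1-n(2p+\epsilon)\ge3/8$ for $k\le n$. For $k>n/2$, the sign $\xi_{\phi_k}$ has mean $1/2$ and is independent of $q_k$. Therefore

$$\mathbb EV^*\ge v_1+\epsilon\cdot\frac n8\cdot\frac38\cdot\frac1{32}\cdot\frac12\ge v_1+2^{-11}\epsilon n.\tag{17}$$

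For a learner, condition on all earlier rates and on its internal randomness. The signs remain independent, with conditional means $\mu_i$. Since $q_k$ does not involve $\xi_{\phi_k}$, inequality (16) bounds the conditional expected reward by $v_1+\epsilon\sum_i|\mu_i|$.

The quantity $\mathbb E|\mu_i|$ is the total variation distance between the two possible laws of the past samples of channel $i$. One sample has $\chi^2\le4\epsilon^2(2/p+2)\le64n\epsilon^2$. Thus $\mathbb E|\mu_i|\le6\epsilon\sqrt{nL}$.

Choose $\epsilon=2^{-15}\min\{1/n,1/\sqrt{nL}\}$. The learner's expected reward is then at most $v_1+2^{-12}\epsilon n$ per slot. By (17), its average regret is at least $2^{-27}\min\{L,\sqrt{nL}\}$. ∎

**Lemma 6 (the cost of selection):** If $\beta N\ge512$, every policy has regret at least $C^{-1}\min\{L,\sqrt{\kappa\beta NL}\}$ on some instance in $\mathcal C_\kappa$.

*Proof:* Here $K=\lfloor1/\beta\rfloor\ge16$. Let $n=\lfloor\kappa\rfloor-1\ge\kappa/3$, and put

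$$p=\frac{\beta}{c_n},\qquad\epsilon=2^{-12}\min\Big\{\frac1n,\sqrt{\frac{\beta N}{nL}}\Big\},\qquad\epsilon'=\frac{\epsilon p}{64(p+\epsilon)} .$$

Note that $p\ge\beta$ and $np\le1/7$.

Channel $N$ is *safe* and always has rate $1/2$. Every other channel has rate $0$ or $1$. It is independently *good* with probability $\pi=n/(2(N-1))$, and *bad* otherwise. Rate $1$ has probability $p+\epsilon$ on a good channel and $p-\epsilon'$ on a bad one.

Let $Z$ count the good channels, and let $\mathcal G=\{Z\le n\}$. Markov's inequality gives

$$\mathbb E[Z;\mathcal G]=\frac n2\Pr[\mathrm{Bin}(N-2,\pi)\le n-1]\ge\frac n4.\tag{18}$$

*Step 1: values.* Set $v_k=c_k/2$ for $k>n$, and $v_k=pc_k+(1-p)v_{k+1}$ for $k\le n$. For $k<K$,

$$pc_k+(1-p)\frac{c_{k+1}}2-\frac{c_k}2=\frac{pc_{k-1}-\beta}{2}.$$

This is nonnegative for $k\le n+1$ and nonpositive for $k\ge n+1$. Together with $pc_K\le c_K/2$, it gives, for all $k\le K$,

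$$v_k\ge c_k/2,\qquad v_k\ge pc_k+(1-p)v_{k+1}.$$

Put $g_k=c_k-v_{k+1}$. Then $g_k\le1/2$, so every $v_k\le1/2+np/2\le4/7$. It follows that $g_k\ge1/4$ for $k\le n$, while $g_k\ge c_k/2$ for $k>n$. In particular, $v_k$ is nonincreasing, all $g_k$ are nonnegative, and $g_k\ge1/4$ for $k\le K/2$.

The bracket in (1) at step $k$ is thus at most $0$ for the safe channel, $\epsilon g_k$ for a good channel, and $-\epsilon'g_k$ for a bad one. Let $D_+$ be the expected number of probes of good channels. Since $q_k$ is nonincreasing, the steps $k\le K/2$ account for at least $D/3$ of the depth. Hence every strategy satisfies

$$V(\sigma)\le v_1+\frac\epsilon2D_+-\frac{\epsilon'}4\Big(\frac D3-D_+-1\Big)\le v_1+\epsilon D_++\frac{\epsilon'}4-\frac{\epsilon'D}{12}.\tag{19}$$

On $\mathcal G$, consider probing the $Z$ good channels, then $n-Z$ bad ones, and then the safe channel, with thresholds $v_{k+1}/c_k$. Equality holds in (1), and each of these steps is reached with probability at least $1/2$. Thus

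$$V^*\ge v_1+\epsilon Z/8-\epsilon'n/2.\tag{20}$$

*Step 2: the instances in $\mathcal G$ belong to $\mathcal C_\kappa$.* We may take an optimal strategy to probe some binary channels, accept the first $1$, and otherwise finish with the safe channel. Its reward is nonincreasing in the position of the first $1$. The good channels may therefore be placed first.

No good channel then remains after step $n$. By (1), the value from step $n+1$ is at most $c_{n+1}/2$, which the safe channel gives at once. So some optimal list has length at most $n+1\le\kappa$.

*Step 3: information.* Let $T_i$ be the number of probes of channel $i$ in $L$ slots. Put

$$P=\mathbb E\Big[\sum_iT_i;\mathcal G\Big],\qquad Q=\mathbb E\Big[\sum_{i\text{ good}}T_i;\mathcal G\Big].$$

Let $R$ be the supremum of the policy's regret on $\mathcal C_\kappa$. From (18)–(20) and $\epsilon'\le\epsilon/64$,

$$R\ge\frac{\epsilon nL}{64}-\epsilon Q+\frac{\epsilon'P}{12}.\tag{21}$$

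Let $t=2^{-13}(p+\epsilon)/\epsilon^2$. Define $T'_i=T_i$ if $T_i\le t$, and $T'_i=L$ otherwise. Then $T_i\le T'_i\le(1+L/t)T_i$. Moreover, $T'_i\in[0,L]$ depends on the samples of channel $i$ only through the first $\lfloor t\rfloor$.

The divergence from a bad sample to a good one is at most $4\epsilon^2/(p+\epsilon)$. The two laws of these first samples are therefore within total variation $1/64$. Turning a good channel bad preserves $\mathcal G$, so

$$\mathbb E[T'_i;\mathcal G\mid i\text{ good}]\le\mathbb E[T'_i;\mathcal G\mid i\text{ bad}]+L/64 .$$

Multiply by $\pi$ and sum over $i<N$. Using $\pi/(1-\pi)\le2n/N$, $P\le L/\beta$ and $\beta N\ge512$, we get

$$Q\le\frac{2n}{N}\Big(1+\frac Lt\Big)P+\frac{nL}{128}\le\frac{3nL}{256}+\frac{2nL}{Nt}P .$$

Substitution in (21) gives

$$R\ge\frac{\epsilon nL}{256}+\Big(\frac{\epsilon'}{12}-\frac{2\epsilon nL}{Nt}\Big)P .$$

The coefficient of $P$ is nonnegative, because $t\epsilon'=2^{-19}p/\epsilon$ and $\epsilon^2\le2^{-24}pN/(nL)$. Therefore $R\ge2^{-20}\min\{L,\sqrt{n\beta NL}\}$. ∎

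### B. The Cost of Not Knowing the Depth

**Theorem 4:** Let $N$ be odd and sufficiently large, $\beta=1/(8N)$, and $L\ge N^4$. Every policy has regret at least $C^{-1}N^{1/8}\sqrt L$ on some instance in $\mathcal C_1$, or at least $C^{-1}N^{1/8}\sqrt{NL}$ on some instance in $\mathcal C_N$.

For $L=N^4$, the factor $N^{1/8}$ eventually exceeds every fixed power of $\ell$. Thus no policy satisfies (8) at all depths.

*Proof:* Let $n=N-1$. Take the $n$ channels of Lemma 5, divide their rates by $4$, and call them *reserves*. We now allow real $\xi_i$ with $|\epsilon\xi_i|\le p/2$. Let $W$ be the optimal value obtainable from the reserves when probing starts at step $2$.

Apply (16) and (17) with the weights $c_2,\dots,c_{n+1}$. With $\zeta=2^{-13}$, there is a number $v\le1/4$, independent of $\xi$, such that

$$W\le v+\epsilon\sum_i|\xi_i|,\qquad\mathbb EW\ge v+\zeta\epsilon n\ \text{ for uniform signs}.\tag{22}$$

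Put $\gamma=\zeta\epsilon n/8$ and $a=(v+3\gamma)/c_1$. Channel $N$ has rate $1$ or $a$, with probability $1/2$ each. We will choose $\epsilon$ so that $\gamma\le\beta/2$.

Call an instance *shallow* if $W\le v+2\gamma$, and *deep* if $W\ge v+4\gamma$. Call a strategy *exploring* if it probes a reserve with positive probability. This last property does not depend on $\xi$.

Always $V^*\ge c_1/2$ and $c_{k+1}\le(1-\beta)c_k$. A strategy that starts with a reserve therefore has value at most $\max\{c_1/4,(1-\beta)V^*\}$, and gap at least $\beta/4\ge\gamma/2$. An exploring strategy that starts with channel $N$ rejects the rate $a$, and so exchanges $c_1a$ for at most $W$. Consequently:

- A shallow instance lies in $\mathcal C_1$, and every exploring strategy has gap at least $\gamma/2$.
- In a deep instance, every non-exploring strategy has gap at least $\gamma/2$.

We compare two priors with independent coordinates. Under $\mathbb P_1$, the $\xi_i$ are uniform signs. Under $\mathbb P_0$, they equal $\pm\alpha^{-1/2}$ with probability $\alpha/2$ each and $0$ otherwise, where $\sqrt\alpha=\zeta^2/32$.

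By (22) and Markov's inequality, $\mathbb P_0[\text{not shallow}]\le4\sqrt\alpha/\zeta=\zeta/8$. Under $\mathbb P_1$, the variable $(W-v)/(\epsilon n)$ is at most $1$ and has mean at least $\zeta$. Hence $\mathbb P_1[\text{deep}]\ge\zeta/2$.

Let $t=\lfloor L/\sqrt n\rfloor$, and consider $t$ samples of one reserve. Relative to the law with $\xi_i=0$, the likelihood ratios for parameters $\xi$ and $\xi'$ have inner product $(1+\xi\xi'u)^t$, where

$$u=\epsilon^2\Big(\frac1p+\frac1{1-2p}\Big)\le5n\epsilon^2 .$$

The two priors have equal moments up to order three. Their $h$-th moments differ by at most $\alpha^{-h/2}$. The mixture under $\mathbb P_0$ is pointwise at least half the law with $\xi_i=0$. Expanding the inner product therefore bounds the $\chi^2$ divergence between the two mixtures by

$$2\sum_{h\ge4}\binom th\Big(\frac u\alpha\Big)^h\le x^4,\qquad x=\frac{5tn\epsilon^2}{\alpha},$$

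provided $x\le1$. For all $n$ reserves together, the total variation distance is at most $\sqrt n\,x^2$.

Choose $\epsilon$ so that $\sqrt n\,x^2=\zeta/8$. Then $\gamma$ is of order $n^{5/8}/\sqrt L$. Since $L\ge N^4$, the conditions $\gamma\le\beta/2$ and $\epsilon/\sqrt\alpha\le p/2$ hold for large $N$.

Let $T$ count the slots with exploring strategies. The event $\{T>t\}$ depends on each reserve only through its first $t$ samples. Let $R_1$ and $R_N$ be the worst-case regrets on $\mathcal C_1$ and $\mathcal C_N$. Markov's inequality gives

$$\frac\zeta2-\frac{2R_N}{\gamma(L-t)}\le\mathbb P_1[T>t]\le\mathbb P_0[T>t]+\frac\zeta8\le\frac\zeta4+\frac{2R_1}{\gamma t}.$$

Hence $R_1\ge\zeta\gamma t/16$ or $R_N\ge\zeta\gamma(L-t)/16$. These quantities have orders $n^{1/8}\sqrt L$ and $n^{5/8}\sqrt L$, respectively. ∎

### C. Discussion

*1) The worst case:* Every instance lies in $\mathcal C_K$, and $K(1+\beta N)\le2N$. For $N\ge2$ and $\beta\le1/16$, Theorems 1 and 3 show that the unrestricted minimax regret is $\widetilde\Theta(\min\{L,\sqrt{NL}\})$. The rate improves whenever the optimal strategy probes a small part of the band and uses a small part of the slot.

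*2) Free probing:* For $\beta=0$, the model is the repeated prophet problem with order selection. For $2\le\kappa\le\min\{N,L\}$, its minimax regret on $\mathcal C_\kappa$ is $\widetilde\Theta(\sqrt{\kappa L})$, with or without full feedback. The $\widetilde O(\sqrt L)$ bound for a fixed order [14] therefore does not extend to learning the order.

*3) Unknown depth:* Tuning (7) as if $\kappa=1$ gives regret $\widetilde O(\kappa\sqrt{(1+\beta N)L})$ on all classes $\mathcal C_\kappa$, $\kappa\ge1$, simultaneously. Ignorance of the depth thus affects the power of $\kappa$, while $N$ still enters only through $\beta N$ and logarithms.

*4) Scope:* The results concern regret and make no claim of computational efficiency. Like IE-OSP, the policy searches over all orders. The upper bounds cover capped Rayleigh channels, whereas the lower bounds use discrete rates. They do not exclude smaller regret within a parametric family, or logarithmic regret on a fixed instance.

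## VII. Conclusion

For independent channels with bounded rates, no recall, and a known depth bound $2\le\kappa\le\min\{N,1/(8\beta)\}$, the minimax regret of *s*-SPA is $\min\{L,\sqrt{\kappa(1+\beta N)L}\}$ up to logarithmic factors. The improvement over $\sqrt{NL}$ comes from the ability to insert further channels into a search at a small cost. This limits the upside of all but a few channels, and with it the error made in estimating them.

It remains to determine the exact logarithmic factors and the optimal trade-off between depths when $\kappa$ is unknown.
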